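# Honest and adaptive confidence bands for the structural mean of a sample of curves

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that $n$ curves $X(t)=Z\{W(t)\}$, subject to amplitude and phase variation, are each observed with error at $m$ uniformly distributed times. We construct a confidence band for the structural mean $\mu(t)=E\{Z(t)\}$ with guaranteed finite-sample coverage. The warping functions belong to a known smooth parametric family, and amplitude is separated from phase by an orthogonality constraint and a monotonicity condition. Apart from known bounds, the distributions of amplitude, warping and error are otherwise unspecified. The band is honest for all curves of Hölder smoothness $r\ge1$. Suppose that the curves have unknown smoothness $s>r$, below any preassigned limit, and that $m\le n^{\lambda}$ with $\lambda<\lambda^*=2r/\{(4r+3)s-5r\}$. Then the width is of order $\{m\min(m,\log n)\}^{-s/2}$, with no self-similarity assumption. For analytic warping families this order could not be improved even if $s$ were known, in contrast with nonparametric regression, where honest bands cannot adapt. For these families we determine the optimal width in every sampling regime, up to an arbitrarily small power of $n$, and show that the threshold $\lambda^*$ is sharp for the model considered.

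*Some key words:* Adaptive inference; Curve registration; Functional data; Minimax rate; Phase variation; Time warping.

## 1 Introduction

Curves are usually registered in order to say something about their typical shape. In growth studies, for example, one wants to know how high the pubertal velocity peak is, and whether the smaller spurt seen in mid-childhood is real. Such questions call for a confidence band around the registered mean. The band has to allow for the error made in aligning noisy curves. That error blurs the peaks, averaging over individuals does not remove it, and its effect depends on how smooth the curves are, which is unknown.

To fix notation, let the sample consist of $n$ independent copies of $X(t)=Z\{W(t)\}$, each observed with error at $m$ times. The target is the structural mean $\mu=E(Z)$ of Kneip & Gasser (1992). Kneip & Engel (1995) studied its estimation for large $m$. For randomly shifted curves, Bigot & Gadat (2010) obtained minimax rates when the shift density is known, and Bigot & Gendre (2013) did so under dense sampling. Bigot & Charlier (2011) examined the failure of consistency of aligned averages when $m$ is fixed. These results concern point estimation, while bands for functional means such as those of Degras (2011) do not allow for warping.

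Following Rønn (2001), Gervini & Gasser (2005) integrated out the warping parameters, with the aim of making inference when $n$ is large and $m$ is small. They stated a $\sqrt n$ limit theorem for a working model without amplitude variation. They reported that the resulting bands were too narrow, and proposed bootstrap bands, whose simulated coverage dropped at the extrema of $\mu$. This leaves two questions: how to construct a valid band, and how narrow such a band can be.

General theory suggests a discouraging answer. A band is called honest if its coverage holds uniformly over a class of functions. In density estimation and regression, a band that is honest for smoothness $r$ must have the width appropriate to $r$, even when the true function is much smoother (Low, 1997; Genovese & Wasserman, 2008). Adaptive bands have been obtained by imposing shape constraints (Dümbgen, 2003) or by discarding functions that are not self-similar (Giné & Nickl, 2010; Bull, 2012; Patschkowski & Rohde, 2019).

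In this article we show that the obstruction disappears for randomly warped curves, in the regime of many curves and few observations per curve. Put

$$b=\{m\min(m,\log n)\}^{-1/2},\qquad \rho=(nm^{5/2})^{-r/(4r+3)}.\tag{1}$$

Consider the model of §2 with analytic warping functions. Among bands that are honest for smoothness $r\ge1$, the smallest width attainable at smoothness $s\ge r$ is

$$b^s+n^{-1/2}+\min(\rho,b^r).$$

The first term is exact up to constants, and the other two up to an arbitrarily small power of $n$. Only the third term is a cost of not knowing $s$. It is negligible when $m\le n^\lambda$ and $\lambda$ is smaller than

$$\lambda^*=\frac{2r}{(4r+3)s-5r}.\tag{2}$$

In particular, if $m$ grows more slowly than every power of $n$, a single band is honest for Lipschitz curves and has optimal width for every smoothness below any preassigned limit. Its width at a given point depends only on the smoothness near that point.

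The explanation is that noisy curves cannot be aligned, even collectively, to a precision finer than $b$. The sign of an oscillation of shorter wavelength is therefore lost. Its energy is not lost, because it produces correlation between nearby observations of the same curve. Thus the bias can be bounded from the data although it cannot be estimated.

Several ingredients are borrowed. The link between adaptive confidence sets and testing is developed by Robins & van der Vaart (2006) and Hoffmann & Nickl (2011). Golovkine et al. (2022) used within-curve increments to estimate the regularity of functional data. Unbiased estimation of polynomial approximations, with lower bounds by moment matching, goes back to Lepski et al. (1999) and Cai & Low (2011). The closest estimation result is that of Bourarach et al. (2026), who found the scale $b$ in the minimax rate for Wasserstein barycentres. The invisibility of high-frequency phases under random shifts is familiar in multi-reference alignment (Bandeira et al., 2020).

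The model is described in §2 and the band is constructed in §3. Coverage and optimality are established in §4. Curves observed on a common grid are treated in §5, and §6 discusses the scope of the results. Proofs are given in the Appendix.

## 2 The model

Let $T=[0,1]$ and let $\Theta$ be a closed ball about the origin of $\mathbb R^p$. The warping process is $W(t)=g(t,\theta)$, where $\theta\in\Theta$ is an unobserved random effect. The function $g$ is known and infinitely differentiable, each $g(\cdot,\theta)$ is an increasing diffeomorphism of $T$, and $g(t,0)=t$. We write $\gamma(\cdot,\theta)$ for the inverse of $g(\cdot,\theta)$, so that $Z(u)=X\{\gamma(u,\theta)\}$.

Amplitude and phase cannot be separated without some restriction (Chakraborty & Panaretos, 2021). We fix an infinitely differentiable function $\psi:T\to\mathbb R^p$ and define the alignment criterion

$$\Psi_X(\vartheta)=\int_T X\{\gamma(u,\vartheta)\}\psi(u)\,du=\int_T X(t)\,\psi\{g(t,\vartheta)\}\,\partial_tg(t,\vartheta)\,dt.\tag{3}$$

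It is linear in $X$ and, by the second expression, smooth in $\vartheta$ however rough $X$ may be. Its Jacobian matrix is denoted by $\dot\Psi_X$.

For $s\ge1$ and $k=\lceil s\rceil-1$, let $\|Z\|_{(s)}$ be the largest of $\|Z\|_\infty,\ldots,\|Z^{(k)}\|_\infty$ and the Hölder constant of order $s-k$ of $Z^{(k)}$. Given known positive constants $L$, $\kappa$ and $B$, let $\mathcal P_s$ be the set of distributions under which the individuals are independent and identically distributed and the following conditions hold.

*Condition 1.* Almost surely, $\|Z\|_{(s)}\le L$.

*Condition 2.* We have $E(\theta)=0$, and $\int Z\psi$ is almost surely equal to an unknown constant $\alpha$.

*Condition 3.* Almost surely, $\theta$ is at distance at least $\kappa$ from the boundary of $\Theta$, and $v^\top\dot\Psi_X(\vartheta)v\ge\kappa$ for all $\vartheta\in\Theta$ and all unit vectors $v$.

*Condition 4.* Given $X_i$, the pairs $(t_{ij},x_{ij})$, $j=1,\ldots,m$, are independent and identically distributed, $t_{ij}$ is uniform on $T$, and
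$$E(x_{ij}\mid t_{ij},X_i)=X_i(t_{ij}),\qquad E(x_{ij}^2\mid t_{ij},X_i)\le B^2.$$

These classes decrease as $s$ increases. The amplitude variation may have infinite rank and may depend on $\theta$, which need not have a density. The responses may be heteroscedastic or discrete.

Condition 2 says that $Z-\mu$ is orthogonal to the $p$ components of $\psi$. This is automatic in the working model of Gervini & Gasser (2005), in which $Z=\mu$. In their variance-component model it is a constraint on the components. Condition 3 makes $\theta$ the unique solution of $\Psi_X(\vartheta)=\alpha$. Inequality (A7) below shows that $\alpha$, and hence $\mu$, is determined by the distribution of $X$.

As an example, take $\gamma(u,\theta)=u+\theta^\top\psi(u)$, where the $\psi_k$ are polynomials that vanish at 0 and 1 and satisfy $\psi_k(u_l)=\delta_{kl}$ at given points $u_1,\ldots,u_p$. The times $u_k+\theta_k$ act as hidden landmarks. Here $\dot\Psi_X=\int X'(\gamma)\psi\psi^\top$, so the monotonicity in Condition 3 holds on all of $\Theta$, for some $\kappa$, when the slopes of the curves are bounded below by a positive constant.

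For curves with peaks one may take $\psi=\mu_*'\,\partial_\theta\gamma(\cdot,0)$, where $\mu_*$ is a smooth reference curve. Then $\dot\Psi_{\mu_*}(0)$ is the Gram matrix of $\psi$. If this is nonsingular, monotonicity holds when $\Theta$ is small enough and the curves lie in a fixed neighbourhood of $\mu_*$.

## 3 The confidence band

### 3.1 Integrating out the warping parameter

Fix $r\ge1$, an integer $S>r$ and a number $0<\eta<1/4$. Let $n\ge3$ and $\epsilon_n=n^{\eta-1/2}$. After rescaling $\psi$ and reducing $\kappa$, we may assume for the construction that $L\int|\psi|\le1/8$, so that $|\Psi_X|\le1/8$.

Let $D=2^J$ be the largest power of two not exceeding $\min(c_0/b,n)$, where $c_0$ is a small constant. If $D$ is below a large constant $D_0$, we use the trivial band $[-L,L]$. From now on $D\ge D_0$.

Let $\Omega$ be an even, infinitely differentiable function with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $(-1,1)$. Define

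$$k_D(y)=\frac1\pi\sum_{l\in\mathbb Z}\Omega(l/D)\cos(2l\arcsin y),\qquad K(y)=\prod_{i=1}^pk_D(y_i),\qquad K^+=D^{-p}K^2.\tag{4}$$

The function $k_D$ is a polynomial of degree at most $2D$ that acts as a kernel with bandwidth $1/D$.

Let $\zeta:\Theta\to[0,1]$ be infinitely differentiable, zero near the boundary, and one at distance $\kappa/2$ or more from it. For $|a|\le1/8$ and a function $\phi$ on $\Theta$, put

$$\begin{aligned}I_{X,a}(\phi)&=\int_\Theta K\{\Psi_X(\vartheta)-a\}\det\{\dot\Psi_X(\vartheta)\}\,\zeta(\vartheta)\phi(\vartheta)\,d\vartheta,\\ I^+_{X,a}(\phi)&=\int_\Theta K^+\{\Psi_X(\vartheta)-a\}\,\phi(\vartheta)\,d\vartheta.\end{aligned}\tag{5}$$

As in the Kac–Rice formula, $I_{X,\alpha}(\phi)$ approximates $\phi(\theta)$. Unlike $\phi(\theta)$, it is a polynomial in $X$, and so it can be estimated without bias.

We use an orthonormal wavelet basis $\{\varphi_{jk}:j\ge j_0\}$ of $L^2(T)$, with the scaling functions included in level $j_0$. By Cohen et al. (1993), it can be chosen with the following properties:

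- $\varphi_{jk}$ is supported within $C2^{-j}$ of a point $z_{jk}$, and an interval of length $2^{-j}$ contains at most $C$ of these points;
- $\|\varphi_{jk}^{(q)}\|_\infty\le C2^{j(q+1/2)}$ for $q\le S$;
- for $j>j_0$, $\varphi_{jk}$ is orthogonal to polynomials of degree less than $S$.

Write $X_{jk}=\int X\varphi_{jk}$ and $X^J=\sum_{j\le J}\sum_kX_{jk}\varphi_{jk}$. With $A=2S+2$, the energy of $X$ at level $j$ near time $t$ is

$$Q_j(X,t)=\sum_kX_{jk}^2\chi_{jk}(t),\qquad \chi_{jk}(t)=\{1+\min(2^j,D)|t-z_{jk}|\}^{-A}.$$

We have $\sum_k\chi_{jk}(t)\le CN_j$, where $N_j=\max(1,2^j/D)$.

The band is built from three functionals:

$$\begin{aligned}G_a(X)&=\big(1-I_{X,a}(1),\ I_{X,a}(\vartheta)\big),\\ M_{a,u}(X)&=I_{X,a}[X^J\{\gamma(u,\cdot)\}],\\ R_{a,u,j}(X)&=I^+_{X,a}[Q_j\{X,\gamma(u,\cdot)\}].\end{aligned}\tag{6}$$

The first locates $\alpha$, the second approximates $Z(u)$, and the third measures the roughness that the second ignores.

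### 3.2 Estimation

Each component of (6) has the form $F(X)=\sum_q\langle F_q,X^{\otimes q}\rangle$, with bounded symmetric kernels $F_q$. Its degree is at most $6pD$, which does not exceed $m$ if $c_0$ is small. Curve $i$ provides the estimator

$$\hat F_i=\sum_q\frac{(m-q)!}{m!}\sum_{j_1,\ldots,j_q\ \mathrm{distinct}}F_q(t_{ij_1},\ldots,t_{ij_q})\,x_{ij_1}\cdots x_{ij_q}.\tag{7}$$

We combine the curves by the median of means (Lugosi & Mendelson, 2019). Divide them into $\lceil8(p+4)\log n\rceil$ groups of equal size, discarding any remainder, and let $\tilde F$ be the median of the group averages of (7).

Let $\hat a$ minimise $|\tilde G_a|$ over the points $a\in n^{-1}\mathbb Z^p$ with $|a|\le1/8$. For $u\in\{0,1/n,\ldots,1\}$ and $j_0\le j\le J_1=\lceil\log_2n\rceil$, put

$$\bar e_j(u)=2(\tilde R_{\hat a,u,j}+C_1\beta_j)_+,\qquad \beta_j=\epsilon_n^2N_j2^{-3j}+\epsilon_nN_j^{1/2}/m.\tag{8}$$

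The band is $\hat\mu(u)\pm\hat w(u)$, where $\hat\mu(u)=\tilde M_{\hat a,u}$ and

$$\hat w(u)=C_2\Big(\epsilon_n+D^{-S}+\sum_{j=j_0}^{J_1}\min(1,2^j/D)^S\,\min\big[2^{-jr},\{2^j\bar e_j(u)\}^{1/2}\big]\Big).\tag{9}$$

At other values of $u$ we use the nearest grid point. The constants $c_0,D_0,C_1,C_2$ are determined in the Appendix and depend only on known quantities. No part of the construction involves $s$.

## 4 Coverage and optimal width

**Theorem 1.** *For all $n\ge3$, $m\ge1$ and $P\in\mathcal P_r$, the following statements hold on an event of probability at least $1-1/n$.*

(i) *(Coverage). We have $|\hat\mu(u)-\mu(u)|\le\hat w(u)$ for all $u\in T$.*

(ii) *(Local adaptation). Let $r\le s<S$ and $d>0$. Suppose that $u$ is such that the restriction of $Z$ to $T\cap[u-d,u+d]$ satisfies $\|Z\|_{(s)}\le L$ almost surely. Then*

$$\hat w(u)\le C\{b^s+n^{\eta-1/2}+\min(n^\eta\rho,b^r)\},\tag{10}$$

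*where $C$ does not depend on $n$, $m$, $u$ or $P$.*

To discuss optimality, let $w^*(r,s)$ be the infimum of the numbers $w$ for which some band has both of the following properties:

- it covers $\mu$ with probability at least $0.95$ under every $P\in\mathcal P_r$;
- its maximal width is at most $w$ with probability at least $0.95$ under every $P\in\mathcal P_s$.

Thus $w^*(s,s)$ is the best width available when $s$ is known. For the lower bounds we need the model to have an analytic interior point.

*Condition 5.* The function $g$ is analytic near $T\times\{0\}$, the radius of $\Theta$ exceeds $\kappa$, and $B\ge2L$. There is a function $\mu_*$, analytic on $T$, such that $\|\mu_*\|_{(s)}<L$ and $v^\top\dot\Psi_{\mu_*}(\vartheta)v>\kappa$ for all $\vartheta\in\Theta$ and all unit vectors $v$.

**Theorem 2.** *Let $1\le r\le s$ and $\eta>0$, and assume Condition 5. There are constants $c>0$ and $n_0$ such that the following statements hold for all $n\ge n_0$ and $m\ge1$.*

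(i) *(General model).*

$$w^*(r,s)\ge c\{b^s+n^{-1/2}+\min(\rho,n^{-\eta}b^r)\}.\tag{11}$$

(ii) *(Working model). Consider the submodel of $\mathcal P_s$ in which $x_{ij}=\mu\{g(t_{ij},\theta_i)\}+\varepsilon_{ij}$, with independent $\mathcal N(0,\sigma^2)$ errors. Let the coordinates of $\theta$ be independent, with density proportional to $\exp\{-1/(1-x^2/\tau_0^2)\}$ on $(-\tau_0,\tau_0)$. Here $0<\sigma\le L$ and a sufficiently small $\tau_0$ are fixed and known, and $c$ and $n_0$ may depend on them. Then every estimator $\check\mu$ satisfies*

$$\sup_\mu P\big(\|\check\mu-\mu\|_\infty\ge c\,[\max\{m,(\log n)^3\}\log n]^{-s/2}\big)\ge1/4.$$

*The same bound holds for arbitrary fixed observation times.*

**Corollary 1.** *Let $1\le r<s$, assume Condition 5, and define $\lambda^*$ by (2). As $n\to\infty$:*

(i) *if $m\le n^\lambda$ with $\lambda<\lambda^*$, then $w^*(r,s)\asymp w^*(s,s)\asymp b^s$, and the band of §3 attains this order when $S>s$ and $\eta$ is small enough;*

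(ii) *if $m\asymp n^\lambda$ with $\lambda^*<\lambda<1/r$, then $w^*(r,s)/w^*(s,s)$ grows at least as fast as a positive power of $n$;*

(iii) *if $m\ge n^{1/r}$, then both widths are $n^{-1/2+o(1)}$.*

For example, honesty over Lipschitz curves costs nothing in rate at twice differentiable curves if $\lambda<2/9$. It costs a power of $n$ if $2/9<\lambda<1$.

Theorem 2(ii) shows that adaptation is not an artefact of working in a large model. Suppose that $(\log n)^3\le m\le n^\lambda$ with $\lambda<\lambda^*$. The width of our band then has the same order as the minimax estimation error in the working model, where the smoothness, the warping density and the error distribution are all known and there is no amplitude variation.

The same bound bears on the limit theorem of Gervini & Gasser (2005), which is stated at a fixed $\mu$. In the setting of Theorem 2(ii) with $m$ fixed, no polynomial rate holds uniformly over the Hölder class. A band of width $O(n^{-1/2})$ therefore cannot be honest there.

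## 5 Curves observed on a common grid

Random times allow pairs of observations to fall arbitrarily close together. A common grid does not, and this limits the range of adaptation.

**Theorem 3.** *Replace Condition 4 by $x_{ij}=X_i(j/m)+\varepsilon_{ij}$, where the errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the curves, and $0<\sigma\le L$ is known.*

(i) *There is a band for which Theorem 1 holds with $Cm^{-r}$ added to the right-hand side of (10).*

(ii) *Let $1\le r<s$ and assume Condition 5. If $(\log n)^3\le m\le n^\lambda$ with $\lambda<\lambda^*$, then $w^*(r,s)\asymp b^s+m^{-r}$ and $w^*(s,s)\asymp b^s$.*

When $m\asymp n^\lambda$ with $0<\lambda<\lambda^*$, adaptation on a common grid is thus possible if and only if $s<2r$.

## 6 Discussion

Warping does not make bands narrower than they would be for perfectly aligned curves. It slows down estimation of $\mu$ much more than it slows down detection of roughness. When the gap is large enough, the data can verify the smoothness on which the width of the band depends. For the same reason the resolution $1/D$ can be chosen without knowing $s$.

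The results have several limitations. The band adapts to the smoothness of the sample curves, which may be lower than that of their mean. The warping family must be smooth, so the piecewise cubic interpolants used by Gervini & Gasser (2005) would have to be replaced by smooth ones, such as those in §2. The bounds $L$, $\kappa$ and $B$ must be known. The constants in our proofs are conservative, and we make no claim about numerical performance.

The sharpness of $\lambda^*$ refers to the general error model of Condition 4, and its proof uses two-valued responses. So does the lower bound $b^s$ when $m<(\log n)^3$. If the errors are known to be normal, our band remains valid and satisfies (10). In that case, however, adaptation may persist beyond $\lambda^*$, and narrower bands may exist for very small $m$.

## Appendix

### Technical details and proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $m$ or the distribution within the class considered.

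A map $F$ is strongly monotone with constant $\nu>0$ if $(a-a')^\top\{F(a)-F(a')\}\ge\nu|a-a'|^2$. If such a map is continuous on a ball of radius $R$ about $a$, then it is injective and, by Brouwer's theorem, takes every value within $\nu R$ of $F(a)$. Under Conditions 1 and 3, $\Psi_X$ is strongly monotone with constant $\kappa$ and has positive Jacobian. Its inverse is strongly monotone too, and both maps have uniformly bounded derivatives of each order.

**Lemma A1.** *Let $X$ satisfy Conditions 1–3, and let $\tilde X$ be a random curve with $\|\tilde X-X\|_1\le\Delta$ almost surely. If $\Delta$ is small enough, there is a nonrandom $\tilde\alpha$ such that $\tilde\theta=\Psi_{\tilde X}^{-1}(\tilde\alpha)$ has mean zero and $|\tilde\theta-\theta|+|\tilde\alpha-\alpha|\le C\Delta$. Hence $\tilde\theta$ and $\tilde Z=\tilde X\{\gamma(\cdot,\tilde\theta)\}$ satisfy Condition 2, and Condition 3 with constant $\kappa-C\Delta$.*

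*Proof.* By (3), $\Psi_{\tilde X}-\Psi_X$ and its derivative are $O(\Delta)$. Thus $\Psi_{\tilde X}^{-1}$ is defined, Lipschitz and strongly monotone on a fixed ball about $\alpha$, and $|\Psi_{\tilde X}^{-1}(\alpha)-\theta|\le C\Delta$. The map $a\mapsto E\{\Psi_{\tilde X}^{-1}(a)\}$ is therefore continuous, strongly monotone and of size $O(\Delta)$ at $\alpha$. It has a zero within $C\Delta$ of $\alpha$. ∎

**Lemma A2.** *Let $\mathcal K$ be $K$ or $K^+$, and let $\mathcal Y=[-1/4,1/4]^p$. For every $N$, every multi-index $i$ and all $y\in\mathcal Y$,*

$$|\partial^i\mathcal K(y)|\le C_ND^p(32D)^{|i|}(1+D|y|)^{-N}.\tag{A1}$$

*Moreover, $K^+(y)\ge cD^p$ for $|y|\le c/D$, and*

$$\int_{\mathcal Y}K(y)y^i\,dy=\mathbb I(i=0)+O(D^{-S})\qquad(|i|<S).\tag{A2}$$

*Proof.* Let $k(z)=\pi^{-1}\int\Omega(\xi)e^{2\mathrm i\xi z}d\xi$. Its integral is one, its higher moments vanish, and $|k(z)|\le C_N(1+|z|)^{-N}e^{2|\operatorname{Im}z|}$. By Poisson summation,

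$$k_D(\sin z)=\sum_{l\in\mathbb Z}Dk\{D(z+l\pi)\}.$$

It follows that $|k_D(z)|\le C_ND(1+D|z|)^{-N}e^{4D|\operatorname{Im}z|}$ for complex $|z|\le1/2$.

For real $|y|\le1/4$ and $1\le q\le2D$, Cauchy's inequality on the disc of radius $q/(8D)$ about $y$ gives

$$|k_D^{(q)}(y)|\le C_ND(8D)^qe^{q/2}(1+q)^N(1+D|y|)^{-N}\le C_N'D(16D)^q(1+D|y|)^{-N}.$$

Derivatives of order above $2D$ vanish, so (A1) follows by Leibniz's rule. The lower bound on $K^+$ follows from $k_D(0)\ge cD$ and $|k_D'|\le CD^2$.

Finally, the substitution $y=\sin z$ gives

$$\int_{-1/4}^{1/4}k_D(y)y^q\,dy=\int_{\mathbb R}Dk(Dz)\sin^q(z)\cos(z)\,dz+O(D^{-S}).$$

A Taylor expansion at zero yields (A2). ∎

For a polynomial functional $H$, let $\|\mathsf D^qH(X)\|_2$ be the $L^2(T^q)$ norm of the kernel of its $q$th differential. Put $[H]_X=\sum_{q\ge0}m^{-q/2}\|\mathsf D^qH(X)\|_2$.

**Lemma A3.** *Let $F(X)=\int_\Theta\mathcal K\{\Psi_X(\vartheta)-a\}H_\vartheta(X)\,d\vartheta$, where the $H_\vartheta$ are polynomial functionals of degree at most $p+1$. Then $E(\hat F\mid X)=F(X)$. If $c_0$ is small enough, then for every $N$*

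$$\{E(\hat F^2\mid X)\}^{1/2}\le C_Nn^{\eta/2}\int_\Theta D^p\{1+D|\Psi_X(\vartheta)-a|\}^{-N}[H_\vartheta]_X\,d\vartheta.\tag{A3}$$

*Proof.* Condition on $X$. Write the random measure $x_j\delta_{t_j}$ as $X+\xi_j$, where the $\xi_j$ are independent and centred. Expanding (7) gives the Hoeffding decomposition

$$\hat F=\sum_q\frac1{q!}\binom mq^{-1}\sum_{j_1<\cdots<j_q}\langle\mathsf D^qF(X),\xi_{j_1}\otimes\cdots\otimes\xi_{j_q}\rangle.$$

The term with $q=0$ is $F(X)$, and the other terms are centred and uncorrelated. Each bracket is an orthogonal projection of $\mathsf D^qF(X)(t_{j_1},\ldots,t_{j_q})x_{j_1}\cdots x_{j_q}$, so its second moment is at most $B^{2q}\|\mathsf D^qF(X)\|_2^2$. Since $m!/(m-q)!\ge(m/e)^q$,

$$E(\hat F^2\mid X)\le\sum_q\frac{(C/m)^q}{q!}\|\mathsf D^qF(X)\|_2^2.\tag{A4}$$

By (3) and (A1), the $l$th differential of $X\mapsto\mathcal K\{\Psi_X(\vartheta)-a\}$ has norm at most

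$$C_ND^p(CD)^l\{1+D|\Psi_X(\vartheta)-a|\}^{-N}.$$

Bound the square root of (A4) by the sum of the square roots of its terms. Then apply Leibniz's rule, using $\binom ql\le2^q$ and $q!\ge l!$. This gives (A3) with $n^{\eta/2}$ replaced by

$$\sum_l\frac{(CD/\sqrt m)^l}{\sqrt{l!}}\le2\exp(C^2D^2/m).$$

Here $C$ does not depend on $c_0$ or $N$. Since $D^2/m\le c_0^2\log n$, the result follows. ∎

*Proof of Theorem 1.* If $D<D_0$, the trivial band covers $\mu$ and the right-hand side of (10) is bounded below. We may therefore assume $D\ge D_0$, which also implies $n\ge D_0$. We use repeatedly that $|X_{jk}|\le C2^{-j(r+1/2)}$.

*Step 1: sampling errors.* Write $\theta^a=\Psi_X^{-1}(a)$ when this exists. Call $a$ close if $|a-\alpha|\le\kappa^2/2$. In that case $\theta^a$ exists, $|\theta^a-\theta|\le|a-\alpha|/\kappa$ and $\zeta(\theta^a)=1$. Put $t^a=\gamma(u,\theta^a)$.

For all $t$ and $t'$ we have $\chi_{jk}(t)\le(1+D|t-t'|)^A\chi_{jk}(t')$, and $Q_j(X,\cdot)$ satisfies the same inequality. Lemma A2 with $N>A+p$ then gives, for close $a$,

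$$cQ_j(X,t^a)\le R_{a,u,j}(X)\le CQ_j(X,t^a)\le CN_j2^{-3j}.\tag{A5}$$

We now apply Lemma A3. The weight in (A3) has bounded integral for every $a$, by the change of variable $y=\Psi_X(\vartheta)$. For $G_a$ we have $[H_\vartheta]_X\le C$. The same holds for $M_{a,u}$, because $\|X^J\|_\infty\le C$ and $\sum_{j\le J}\sum_k\varphi_{jk}^2\le CD\le Cm$.

For $R_{a,u,j}$ we have $\|\mathsf DQ_j\|_2\le2Q_j^{1/2}$ and $\|\mathsf D^2Q_j\|_2\le CN_j^{1/2}$. Therefore $[Q_j]_X\le C(Q_j+N_j^{1/2}/m)$. Write $e_j=E\{R_{a,u,j}(X)\}$. For close $a$, (A3) and (A5) yield

$$E(\hat R_{a,u,j}^2)\le Cn^\eta(N_j2^{-3j}e_j+N_j/m^2).$$

By the inequalities of Chebyshev and Hoeffding, a median of means satisfies

$$|\tilde F-E\{F(X)\}|\le C\{E(\hat F^2)\log n/n\}^{1/2}$$

with probability at least $1-n^{-p-4}$. There are at most $n^{p+3}$ scalar quantities to consider. Hence, with probability at least $1-1/n$, for all grid points $a$ and $u$ and all $j\le J_1$,

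$$\begin{gathered}|\tilde G_a-E\{G_a(X)\}|+|\tilde M_{a,u}-E\{M_{a,u}(X)\}|\le C\epsilon_n,\\ |\tilde R_{a,u,j}-e_j|\le e_j/2+C_1\beta_j\quad\text{if $a$ is close}.\end{gathered}\tag{A6}$$

The second line uses the arithmetic-geometric mean inequality and defines $C_1$. We work on this event. Expectations below refer to a new curve $X$, with $a$ held fixed.

*Step 2: location of $\alpha$.* For a function $\phi$ on $\Theta$, let $\bar\phi=(\zeta\phi)\circ\Psi_X^{-1}$, extended by zero to $\mathbb R^p$. A change of variable gives

$$I_{X,a}(\phi)=\int_{\mathcal Y}K(y)\bar\phi(a+y)\,dy.$$

By Lemma A2 and Taylor's formula, $E\{G_a(X)\}=\Gamma(a)+O(D^{-S})$, where

$$\Gamma(a)=\big(1-E(\zeta_a),\ E(\zeta_a\theta^a)\big).$$

Here $\zeta_a=\zeta(\theta^a)$, and both $\zeta_a$ and $\zeta_a\theta^a$ are taken to be zero when $\theta^a$ does not exist. The function $\Gamma$ is Lipschitz and vanishes at $\alpha$.

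When $\zeta_a>0$ we have $(a-\alpha)^\top(\theta^a-\theta)\ge c|a-\alpha|^2$. Multiply by $\zeta_a$, take expectations and use $E(\theta)=0$ to obtain

$$c|a-\alpha|E(\zeta_a)\le|E(\zeta_a\theta^a)|+|E\{(1-\zeta_a)\theta\}|\le C|\Gamma(a)|.$$

Since also $|a-\alpha|\{1-E(\zeta_a)\}\le|\Gamma(a)|$, we conclude that

$$|a-\alpha|\le C|\Gamma(a)|.\tag{A7}$$

Some grid point lies within $C/n$ of $\alpha$. Thus (A6) and (A7) give

$$|\hat a-\alpha|\le C(\epsilon_n+D^{-S}).\tag{A8}$$

If $D_0$ is large enough, $\hat a$ is close. From now on $a=\hat a$. By (8) and (A6),

$$e_j\le\bar e_j(u)\le3e_j+4C_1\beta_j.\tag{A9}$$

*Step 3: coverage.* Let $\phi_{jk}=\varphi_{jk}\{\gamma(u,\cdot)\}$. Then

$$M_{a,u}(X)-X(t^a)=\sum_{j\le J}\sum_kX_{jk}\{I_{X,a}(\phi_{jk})-\varphi_{jk}(t^a)\}-\sum_{j>J}\sum_kX_{jk}\varphi_{jk}(t^a).$$

Suppose that $j\le J$. If $a+y$ lies in the support of $\bar\phi_{jk}$, then $1+2^j|t^a-z_{jk}|\le C(1+D|y|)$. Hence all derivatives of $\bar\phi_{jk}$ of order at most $S$ are bounded at $a+y$ by

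$$C2^{j(S+1/2)}\chi_{jk}(t^a)(1+D|y|)^A.$$

Taylor's formula and Lemma A2, with $N>A+S+p$, give

$$|I_{X,a}(\phi_{jk})-\varphi_{jk}(t^a)|\le C2^{j/2}(2^j/D)^S\chi_{jk}(t^a).$$

If $j>J$, at most $C$ of the numbers $\varphi_{jk}(t^a)$ are nonzero, and $\chi_{jk}(t^a)\ge c$ for each of them.

In either case we may bound the sum over $k$ by the bound on $|X_{jk}|$ or by the Cauchy–Schwarz inequality. Level $j$ therefore contributes at most

$$C\min(1,2^j/D)^S\min\big[2^{-jr},\{2^jQ_j(X,t^a)\}^{1/2}\big].$$

The levels above $J_1$ contribute $O(1/n)$. For the other levels, take expectations and apply Jensen's inequality, (A5) and (A9).

Finally, $|X(t^a)-Z(u)|\le C|a-\alpha|$, and $\mu$ varies by at most $L/n$ between grid points. Together with (A6) and (A8), these bounds prove (i) for a large enough $C_2$.

*Step 4: width.* Since $\hat w\le C$ always, we may assume that $\epsilon_n+D^{-S}$ is below a small constant depending on $d$. By (A8), $X$ then has bounded $s$-norm on a neighbourhood of $t^a$ of fixed size.

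Wavelets supported in that neighbourhood satisfy $|X_{jk}|\le C2^{-j(s+1/2)}$. The remaining wavelets have total weight $\sum\chi_{jk}(t^a)\le CN_j\min(2^j,D)^{1-A}$. By (A5),

$$(2^je_j)^{1/2}\le CN_j^{1/2}\{2^{-js}+2^{-j}\min(2^j,D)^{-S}\}.$$

Because $1\le s<S$, these terms contribute at most $CD^{-s}$ to (9).

In view of (A9), it remains to consider

$$(2^j\beta_j)^{1/2}\le\epsilon_nN_j^{1/2}2^{-j}+(\epsilon_n2^j/m)^{1/2}N_j^{1/4}.$$

The first terms sum to $O(\epsilon_n)$. For $j\ge J$ the second term is $y2^{3j/4}$, where $y^4=\epsilon_n^2/(m^2D)$, and

$$\sum_{j\ge J}\min(2^{-jr},y2^{3j/4})\le C\min\{D^{-r},y^{4r/(4r+3)}\}.$$

For $j<J$, the corresponding contribution to (9) is at most $(2^j/D)^{S-r}$ times that of level $J$.

If $c_0/b\ge n$, then $D^{-s}\le D^{-r}\le2\epsilon_n$. Otherwise $D\asymp1/b\ge\sqrt m$, so that $y^{4r/(4r+3)}\le Cn^\eta\rho$. In both cases (10) follows. ∎

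*Proof of Theorem 2.* Suppose that $P\in\mathcal P_s$ and $P'\in\mathcal P_r$ give data distributions at total variation distance at most $1/2$. Consider a band with the two properties defining $w^*$. With $P$-probability at least $0.35$, it covers both structural means and has width at most $w$. Hence $w^*(r,s)\ge\|\mu-\mu'\|_\infty$. We construct one such pair for each term of (11), and a fourth pair for (ii).

Since $\dot\Psi_{\mu_*}(0)$ is nonsingular, there are $u_0\in(0,1)$ and a signed coordinate vector $\mathbf e$ such that $\partial g(u_0,0)>0$. Here and below, $\partial$ without a subscript denotes differentiation in $\theta$ in direction $\mathbf e$. The inequalities in Condition 5 are strict, so the perturbations below satisfy Conditions 1 and 3 when the constants $c_1$ and $c_2$ are small. By binary responses we mean $x=\pm B$ with $P(x=B\mid t,X)=\{B+X(t)\}/(2B)$.

*(a) The term $n^{-1/2}$.* Take $\theta=0$ and $Z=\mu_*\pm\phi$, with binary responses. Here $\phi\ne0$ is a small fixed smooth function orthogonal to $\psi$. Let the positive sign have probability $1/2$ under $P$ and $1/2+c_1n^{-1/2}$ under $P'$. Even if the signs were observed, the total variation distance would be at most $1/2$. The means differ by a multiple of $n^{-1/2}$.

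*(b) The term $b^s$.* Put

$$q=\lceil s\rceil+1,\qquad N=\max\{q,\min(m+1,\lceil\log n\rceil)\},\qquad \tau=c_1(mN)^{-1/2},\qquad \ell=N\tau.$$

Then $\tau\asymp b$ and $\ell\le Cc_1$. Let $v=i\tau$, where $i$ is binomial with parameters $N$ and $1/2$. Write $E^+$ and $E^-$ for expectations given that $i$ is even and odd, respectively. Up to sign, $E^+F-E^-F$ is $2^{1-N}$ times an $N$th finite difference of $F$. Therefore

$$|E^+F(v)-E^-F(v)|\le2\tau^l\sup|F^{(l)}|\qquad(l\le N),\tag{A10}$$

and this also holds for functions with values in a normed space.

Let $\phi=\mu_*'\,\partial g(\cdot,0)$ and $\vartheta(v,a)=\Psi^{-1}_{\mu_*+v\phi}(a)$. By Lemma A1 there are $\alpha^\pm$, within $C\ell$ of $\alpha_*=\Psi_{\mu_*}(0)$, such that $E^\pm\vartheta(v,\alpha^\pm)=0$. By (A10) and strong monotonicity, $|\alpha^+-\alpha^-|\le C\tau^q$.

Since $\mu_*+v\phi=\mu_*\{g(\cdot,v\mathbf e)\}+O(v^2)$, we have $\partial_v\vartheta(0,\alpha_*)=\mathbf e$. Thus $t(v)=\gamma\{u_0,\vartheta(v,\alpha^+)\}$ is monotone, with derivative bounded away from zero. The points $t(i\tau)$ therefore have spacings of order $\tau$.

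Let $\delta=c_2\tau^s$. Using disjoint bumps, choose $h$ with

$$h\{t(i\tau)\}=(-1)^i\delta,\qquad\|h\|_{(s)}\le Cc_2,\qquad\|h\|_1\le C\ell\delta.$$

Take $X=\mu_*+v\phi+h$ under each of the two laws of $v$. Lemma A1 shows that both laws define members of $\mathcal P_s$, and that under both of them $\gamma(u_0,\theta)=t(v)+O(\ell\delta+\tau^q)$. Consequently

$$\mu^\pm(u_0)=E^\pm(\mu_*+v\phi)\{t(v)\}\pm\delta+O(\ell\delta+\tau^q).$$

The two expectations differ by $O(\tau^q)$, by (A10), and $\tau^q\le\ell\delta/c_2$. Choosing first $c_2$ and then $c_1$ small gives $\mu^+(u_0)-\mu^-(u_0)\ge\delta$.

Use binary responses, and let $p_v$ be the density of the data from one curve. It is a product of $m$ factors, each affine in $v$. Thus $\partial_v^Np_v=0$ if $N>m$, and then the two data distributions coincide.

Otherwise $N\ge\log n$. The ratio $\partial_v^Np_v/p_v$ is $N!$ times the $N$th elementary symmetric polynomial in $m$ independent, centred, bounded scores. Hence

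$$\|\partial_v^Np_v\|_1\le N!\binom mN^{1/2}C^N\le(C^2mN)^{N/2}.$$

By (A10), the two mixtures differ in $L^1$ by at most $2(Cc_1)^N\le n^{-2}$. The distance for $n$ curves is at most $1/n$.

*(c) The term $\min(\rho,n^{-\eta}b^r)$.* We may assume $m\le n$, since otherwise $b^r\le n^{-1/2}$. Put

$$\ell=c_1m^{-1/2},\qquad \tau=\min(\rho^{1/r},n^{-\eta/r}m^{-1/2}),\qquad\delta=c_2\tau^r.$$

Let $\theta=v\mathbf e$, where $v/\ell$ has a fixed smooth even density supported in $(-1,1)$. Write $f_\ell$ for the density of $v$. With binary responses, we compare $Z=\mu_*$ and $Z=\mu_*+h$, where $h(u)=\delta H\{(u-u_0)/\tau\}$. The function $H\ne0$ is smooth, has compact support and has $N\ge3r/\eta$ vanishing moments. The first distribution is in $\mathcal P_s$ and the second is in $\mathcal P_r$.

Relative to the law $P_*$ generated by $X=\mu_*$, the data from a curve $X$ have density

$$p_X=\prod_{j=1}^m\{1+\xi_j(X-\mu_*)(t_j)\},\qquad \xi_j=\frac{x_j-\mu_*(t_j)}{B^2-\mu_*^2(t_j)}.$$

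Hence $E_*(p_Xp_{X'})=(1+\langle X-\mu_*,X'-\mu_*\rangle_*)^m$, where the inner product has weight $1/(B^2-\mu_*^2)$.

Let $Y_v=\mu_*\{g(\cdot,v\mathbf e)\}-\mu_*$ and $h_v=h\{g(\cdot,v\mathbf e)\}$. Denote the two mixture densities by $\bar p_0$ and $\bar p_1$. Both $E(Y_v)$ and $E(Y_v^2)$ are uniformly $O(\ell^2)$, so Jensen's inequality gives $\bar p_0\ge\exp(-Cm\ell^2)\ge c$. The chi-squared divergence is therefore at most $CE_*(\bar p_1-\bar p_0)^2$.

Let $v'$ be an independent copy of $v$, and put $U=\langle Y_v,Y_{v'}\rangle_*$ and $V=\langle h_v,h_{v'}\rangle_*$. Then $|U|\le C\ell^2$ and $|V|\le C\delta^2\tau\le C/m$. The vanishing moments give $\langle h_v,Y_{v'}\rangle_*=O(\tau^N)=O(n^{-3})$. Consequently

$$\begin{aligned}E_*(\bar p_1-\bar p_0)^2&=E\{(1+U+V)^m-(1+U)^m\}+O(n^{-2})\\&=mE\{(1+U)^{m-1}V\}+O\{m^2E(V^2)\}+O(n^{-2}).\end{aligned}$$

Since $V=0$ unless $|v-v'|\le C\tau$,

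$$m^2E(V^2)\le Cm^2\delta^4\tau^3/\ell\le Cc_2^4m^{5/2}\tau^{4r+3}\le Cc_2^4/n.$$

For the linear term, fix $v'$ and a time $t$ with $h_{v'}(t)\ne0$. Every $v$-derivative of $U$ is $O(\ell)$. The $l$th derivative of $\Phi(v)=(1+U)^{m-1}f_\ell(v)$ is therefore $O(\ell^{-1-l})$. The map $v\mapsto g(t,v\mathbf e)$ has derivative bounded away from zero on $[-\ell,\ell]$. Changing variable and using the vanishing moments gives

$$\int h_v(t)\Phi(v)\,dv=O\{(\tau/\ell)^N\}=O(n^{-3}).$$

Thus the linear term is $O(n^{-2})$.

The divergence for one curve is at most $Cc_2^4/n+O(n^{-2})$. For small $c_2$ and large $n$, the total variation distance for $n$ curves is at most $1/2$. Since $\|h\|_\infty\asymp\tau^r\ge\min(\rho,n^{-\eta}b^r)$, part (i) follows.

*(d) The working model.* The density $f$ of $\theta$ satisfies the standard Gevrey bound $\|\partial^qf\|_1\le C^{q+1}(q!)^2$. If $\tau_0$ is small, then $\nu(\theta)=(\partial g)\{\gamma(u_0,\theta),\theta\}$ is at least a constant $\nu_0\in(0,1]$ on the support of $f$. Put

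$$N=\lceil\log n\rceil,\qquad y=c_1\{N/\max(m,N^3)\}^{1/2},\qquad k=\frac{3N}{\nu_0y},\qquad\delta=c_2k^{-s}.$$

Then $Ny\le c_1$ and $my^2\le c_1^2N$. Define $\mu_\omega=\mu_*+h_\omega$, where

$$h_\omega(u)=\delta\exp\{-N^2(u-u_0)^2\}\cos\{k(u-u_0)+\omega\}.$$

Since $k\ge N$, we have $\|h_\omega\|_{(s)}\le Cc_2$ for real $\omega$. We show that the data carry almost no information about $\omega$.

Condition on the times. Let $p(x;\theta,\omega)$ be the normal density with means $V_j=\mu_\omega\{g(t_j,\theta)\}$. It extends analytically in $\theta$ and $\omega$, and

$$\|p\|_1=\exp\Big\{\sum_j(\operatorname{Im}V_j)^2/(2\sigma^2)\Big\}.$$

For real $|z|\le y$, replace $\theta$ by $\theta+\mathrm iz\mathbf e$ and $\omega$ by $\omega-\mathrm ikz\nu(\theta)$. Write $d_j=|g(t_j,\theta)-u_0|$. Because $|\partial g(t_j,\theta)-\nu(\theta)|\le Cd_j$, the imaginary part of the argument of the cosine has modulus at most

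$$Ck(yd_j+y^2)\le C(Nd_j+1).$$

The Gaussian factor has modulus at most $C\exp(-N^2d_j^2/2)$. Hence $|h_\omega|\le C\delta$ at the displaced arguments, and this is at most $y$ if $c_2$ is small. It follows that $|\operatorname{Im}V_j|\le Cy$, and that $\|p\|_1\le e^N$ if $c_1$ is small.

Let $p_l(x;\theta)=(2\pi)^{-1}\int_0^{2\pi}p(x;\theta,\omega)e^{-\mathrm il\omega}d\omega$. By periodicity the contour in $\omega$ can be displaced as above. This gives

$$\|p_l(\cdot\,;\theta+\mathrm iz\mathbf e)\|_1\le\exp(N-lk\nu_0z)\qquad(l\ge1,\ 0\le z\le y).\tag{A11}$$

To displace the contour in $\theta$ we use the usual almost analytic extension of $f$. Define

$$F_l(z)=\sum_{q=0}^N\frac{(\mathrm iz)^q}{q!}\int p_l(\cdot\,;\theta+\mathrm iz\mathbf e)\,\partial^qf(\theta)\,d\theta.$$

Then $F_l(0)$ is the $l$th Fourier coefficient, in $\omega$, of the marginal density of one curve. On integrating by parts, the derivative telescopes to

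$$F_l'(z)=-\mathrm i\,\frac{(\mathrm iz)^N}{N!}\int p_l(\cdot\,;\theta+\mathrm iz\mathbf e)\,\partial^{N+1}f(\theta)\,d\theta.$$

For small $c_1$, the Gevrey bound gives

$$\sum_{q\le N}y^q\|\partial^qf\|_1/q!\le C,\qquad y^{N+1}\|\partial^{N+1}f\|_1/N!\le Ce^{-3N}.$$

Now $F_l(0)=F_l(y)-\int_0^yF_l'(z)\,dz$, so (A11) yields

$$\|F_l(0)\|_1\le Ce^{N-3lN}+Ce^{-2N}\int_0^1t^Ne^{-3lNt}\,dt\le Cn^{-2}l^{-2}.$$

The coefficients with negative index are the complex conjugates of these. Thus the marginal densities for $\omega=0$ and $\omega=\pi$ differ in $L^1$ by $O(n^{-2})$, uniformly in the times. For $n$ curves the distance is $O(1/n)$.

The two means differ at $u_0$ by $2\delta\asymp\{\max(m,N^3)N\}^{-s/2}$. Le Cam's two-point inequality gives (ii). ∎

*Proof of Corollary 1.* We have $(m\log n)^{-1/2}\le b\le m^{-1/2}$ and

$$\rho\,m^{s/2}=(m^{1/\lambda^*}/n)^{r/(4r+3)}.$$

Also $s\lambda^*<1$, because $(2r+3)s>5r$. In case (i), both $\rho/b^s$ and $n^{-1/2}/b^s$ are therefore bounded by a negative power of $n$. The claim follows from (10) and (11) with $\eta$ small.

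In case (ii), $\lambda<1/r\le(2r+3)/(5r)$. Hence both $\rho$ and $b^r$ exceed $b^s+n^{-1/2}$ by a power of $n$. Compare (11) with Theorem 1 applied with $r=s$.

In case (iii), $b^s\le b^r\le n^{-1/2}$ and $\eta$ is arbitrary. ∎

*Proof of Theorem 3.* For bounded $m$ the trivial band suffices. Otherwise, define a linear map $\mathcal R$ from $\mathbb R^m$ to smooth functions as follows. Interpolate at each set of $S$ consecutive grid points by a polynomial, and join these polynomials by a smooth partition of unity on the scale $1/m$.

This map reproduces polynomials of degree less than $S$, and

$$|(\mathcal Rx)^{(q)}(t)|\le Cm^q\max_{|j/m-t|\le C/m}|x_j|\qquad(q\le S).$$

In particular $\|\mathcal Rx\|_2^2\le C|x|^2/m$. Let $\tilde X$ be the image of the exact grid values of $X$. Subtracting local Taylor polynomials shows that $\|\tilde X-X\|_\infty\le Cm^{-r}$, and that $\tilde X$ inherits the global and local Hölder bounds of $X$ up to a constant. By Lemma A1, $\tilde X$ satisfies Conditions 1–3 with modified constants, and its structural mean is within $Cm^{-r}$ of $\mu$.

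Following Stefanski (1989), replace (7) by

$$\hat F_i=E[F\{\mathcal R(x_i+\mathrm i\varepsilon')\}\mid x_i],$$

where $\varepsilon'$ is an independent $\mathcal N(0,\sigma^2I_m)$ vector. Expansion in Hermite polynomials shows that its conditional mean given $X_i$ is $F(\tilde X_i)$. Its conditional second moment is $\sum_q\sigma^{2q}\|\mathsf D^q(F\circ\mathcal R)\|^2/q!$, with the differentials evaluated at the exact grid values. This is bounded by the right-hand side of (A4) at $\tilde X_i$.

The proof of Theorem 1 used Condition 4 only through unbiasedness and (A4). It therefore gives a band for the structural mean of $\tilde X$. Widening this band by $Cm^{-r}$ proves (i).

The upper bounds in (ii) follow as in Corollary 1, since $m^{-s}\le b^s$. The lower bound $cb^s$ follows from the pair in part (d) of the proof of Theorem 2, which allows fixed times. For the remaining term, take $\theta=0$ and place $p+1$ disjoint bumps between two adjacent grid points. Some linear combination $h$ of them has $\int h\psi=0$, $\|h\|_\infty=c_2m^{-r}$ and $\|h\|_{(r)}\le Cc_2$. The curves $\mu_*$ and $\mu_*+h$ generate the same data, so $w^*(r,s)\ge c_2m^{-r}$. ∎
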